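\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gph}{\operatorname{gph}}

\begin{document}

\title{An elementary proof of second-order optimality conditions for $C^{1,1}$ sparsity constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huyen, Jiao and Tuyen recently obtained second-order necessary optimality conditions for $C^{1,1}$ sparsity constrained problems, expressed through the limiting second-order subdifferential of the Lagrangian. We give a short proof of their theorem, with the same hypotheses and conclusions, directly from the definitions. The multipliers come from linear algebra, and the second-order subgradient comes from minimizing an explicit function over a ball. No nonsmooth Taylor formula, subdifferential calculus or measure theory is used. Their sufficient condition follows from the same minimization with two points interchanged.
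\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{SP}
\min f(x)\quad\text{s.t.}\quad x\in\Omega:=\{x\in\R^n:\|g(x)\|_0\le s\}.\tag{SP}
\end{equation}
Here $f\colon\R^n\to\R$ and $g\colon\R^n\to\R^m$ are of class $C^{1,1}$, that is, they have locally Lipschitz derivatives. The integer $s$ satisfies $0<s<m$, and $\|\cdot\|_0$ counts nonzero entries. The constraint places $g(x)$ in one of finitely many coordinate subspaces, so \eqref{SP} is a disjunctive program \cite{FKO}. This view of sparsity was developed by Movahedian et al.\ \cite{MNS} and by Xiao and Ye \cite{XY}.

With $C^{1,1}$ data, second-order conditions require a substitute for the Hessian. Hiriart-Urruty et al.\ \cite{HSN} used generalized Hessian matrices, whose construction rests on Rademacher's theorem. For the limiting second-order subdifferential $\partial^2$, Chieu et al.\ \cite[Theorem 3.7]{CLY} showed that at an unconstrained local minimizer $\bar x$, every direction $d$ admits some $z\in\partial^2f(\bar x)(d)$ with $\langle z,d\rangle\ge0$. Feng and Li \cite[Theorem 3.1]{FL} proved a Taylor formula for $\partial^2$. An and Tuyen \cite{AT} applied it to equality and inequality constraints, and Huyen et al.\ \cite{HJT1} to constraint systems that include $\|x\|_0\le s$. The same three authors then treated \eqref{SP} in \cite{HJT2}. Their main result, \cite[Theorem 6]{HJT2}, gives four second-order necessary conditions under the Abadie constraint qualification.

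The proof in \cite{HJT2} is the only one of that theorem known to us. It takes its multipliers from the first-order theory of \cite{MNS}. Along a feasible sequence $\bar x+t_kd_k$ with $d_k\to d$, it splits the increment of the Lagrangian at $\bar x+t_kd$ and shows that one part is $o(t_k^2)$. It applies the Feng--Li formula to the other part, and concludes by the homogeneity, local boundedness and closedness of $\partial^2$. The proofs of the related results \cite[Theorem 3.5]{AT} and \cite[Theorem 3.1]{HJT1} use the same second-order argument.

Our aim is a proof that needs none of these tools. The paper contains the following.
\begin{itemize}
\item We prove all four assertions of \cite[Theorem 6]{HJT2}. Apart from linear algebra, we use only compactness and the mean value theorem of one-variable calculus. A single minimization over a ball gives a Fr\'echet normal to the graph of the gradient, together with the required inequality and a bound on its length. Since it is performed for $d_k$ itself, there is no error term to estimate, and the passage to the limit is just the definition of $\partial^2$.
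\item We recover the other two scalar results, \cite[Theorems 7 and 8]{HJT2}, in a few lines each.
\end{itemize}

The optimality conditions are due to \cite{HJT2}, and our argument also draws on earlier ideas. Working on one branch of the feasible set at a time is standard in disjunctive programming and is done in \cite{HJT2}. The varying directions $d_k$ are used, together with the Feng--Li formula, in the sufficiency proof of \cite[Theorem 4.1]{AT}. Lemma~\ref{ball} is an easy case of the nonsmooth mean value inequalities of Zagrodny \cite{Z} and Clarke and Ledyaev \cite{CL}. Such inequalities are commonly proved by penalizing the distance to a segment and letting the penalty parameter tend to infinity; see \cite[Theorem 32]{PKQA} for a recent instance. We need only a point of a ball, rather than of the segment. One fixed penalty parameter is then enough, and we give the whole proof.

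Section~\ref{prelim} contains the definitions and the minimization argument. The optimality conditions are proved in Section~\ref{main}, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

We use the Euclidean scalar product and norm, and $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$. The graph of a mapping $F$ is denoted by $\gph F$.

\begin{definition}[see \cite{M}]
Let $\bar x\in X\subset\R^n$.
\begin{enumerate}
\item[(i)] The \emph{contingent cone} $T_X(\bar x)$ consists of the vectors $d$ for which there are $t_k\downarrow0$ and $d_k\to d$ with $\bar x+t_kd_k\in X$.
\item[(ii)] The \emph{Fr\'echet normal cone} $\widehat N_X(\bar x)$ consists of the vectors $w$ such that $\langle w,x-\bar x\rangle\le o(\|x-\bar x\|)$ as $x\to\bar x$ in $X$.
\item[(iii)] The \emph{limiting normal cone} $N_X(\bar x)$ consists of the limits of sequences $w_k\in\widehat N_X(x_k)$ with $x_k\to\bar x$ in $X$.
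\end{enumerate}
\end{definition}

The limiting subdifferential of a $C^1$ function reduces to its gradient. For our data, the usual definition of $\partial^2$ therefore reads as follows.

\begin{definition}[{see \cite[Definition 3.17]{M}}]
The \emph{limiting second-order subdifferential} of a $C^{1,1}$ function $\varphi\colon\R^n\to\R$ at $\bar x$ is given by
\[
\partial^2\varphi(\bar x)(d):=\{z\in\R^n:(z,-d)\in N_{\gph\nabla\varphi}(\bar x,\nabla\varphi(\bar x))\},\qquad d\in\R^n.
\]
\end{definition}

Note that $0\in\partial^2\varphi(\bar x)(0)$. The next lemma produces the normals needed for $d\ne0$.

\begin{lemma}\label{ball}
Let $p\ne q$ be points of $\R^n$, and let $F\colon\R^n\to\R^n$ be Lipschitz with constant $\ell$ on the closed ball $B$ with center $p$ and radius $r:=\|q-p\|$. Suppose that $u\in\R^n$ and $b\in\R$ satisfy $\langle F(q)-F(p),u\rangle>b$. Then there are $y\in B$ and $z\in\R^n$ such that
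\[
(z,-u)\in\widehat N_{\gph F}(y,F(y)),\qquad \langle z,q-p\rangle\ge b,\qquad \|z\|\le\ell\|u\|.
\]
\end{lemma}

\begin{proof}
After a translation, $p=0$. Put $v:=q/r$ and
\[
h(x):=\langle F(x)-F(0),u\rangle-\frac br\langle x,v\rangle,\qquad
P(x):=\|x\|^2-\big(\max\{\langle x,v\rangle,0\}\big)^2.
\]
The function $P$ is the squared distance to the ray $\R_+v$. It is of class $C^1$, and
\begin{equation}\label{sign}
\langle\nabla P(x),v\rangle=2\min\{\langle x,v\rangle,0\}\le0\qquad\forall x\in\R^n.
\end{equation}
The only zero of $P$ on the sphere $\|x\|=r$ is $q$, and $h(q)>0$. Hence $P$ is positive on the compact part of the sphere where $h\le0$, and we can fix $K>0$ such that $h+KP>0$ on the whole sphere. As $h+KP$ vanishes at the center, it attains its minimum over $B$ at an interior point $y$.

Set $z:=\frac br v-K\nabla P(y)$. Then $\langle z,q\rangle\ge b$ by \eqref{sign}. Expanding $P$ to first order in the inequality $(h+KP)(x)\ge(h+KP)(y)$ gives
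\[
\langle z,x-y\rangle-\langle u,F(x)-F(y)\rangle\le o(\|x-y\|)\qquad\text{as }x\to y.
\]
Thus $(z,-u)\in\widehat N_{\gph F}(y,F(y))$. For $x=y+\tau z$ with $\tau\downarrow0$, the same inequality yields $\|z\|^2\le\ell\|u\|\|z\|$.
\end{proof}

\begin{proposition}\label{growth}
Let $\varphi\colon\R^n\to\R$ be of class $C^{1,1}$ with $\nabla\varphi(\bar x)=0$. Let $t_k\downarrow0$, $d_k\to d\ne0$ and $c_k\to c\in\R$.
\begin{enumerate}
\item[\rm(i)] If $\varphi(\bar x+t_kd_k)-\varphi(\bar x)>c_kt_k^2$ for all $k$, then $\langle z,d\rangle\ge2c$ for some $z\in\partial^2\varphi(\bar x)(d)$.
\item[\rm(ii)] If $\varphi(\bar x+t_kd_k)-\varphi(\bar x)<c_kt_k^2$ for all $k$, then $\langle z,d\rangle\le2c$ for some $z\in\partial^2\varphi(\bar x)(d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $t\mapsto\varphi(\bar x+td_k)-c_kt^2$ is larger at $t_k$ than at $0$, so its derivative is positive at some $\tau_k\in(0,t_k)$. Since $\nabla\varphi(\bar x)=0$, this means that
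\begin{equation}\label{slope}
\langle\nabla\varphi(\bar x+\tau_kd_k)-\nabla\varphi(\bar x),d_k\rangle>2c_k\tau_k.
\end{equation}
Let $\ell$ be a Lipschitz constant of $F:=\nabla\varphi$ near $\bar x$. For large $k$, apply Lemma~\ref{ball} with $p=\bar x$, $q=\bar x+\tau_kd_k$, $u=d_k$ and $b=2c_k\tau_k$. We obtain $y_k\to\bar x$ and $z_k$ with
\[
(z_k,-d_k)\in\widehat N_{\gph\nabla\varphi}(y_k,\nabla\varphi(y_k)),\qquad
\langle z_k,d_k\rangle\ge2c_k,\qquad \|z_k\|\le\ell\|d_k\|.
\]
The bounded sequence $(z_k)$ has a cluster point $z$. It satisfies $\langle z,d\rangle\ge2c$, and it lies in $\partial^2\varphi(\bar x)(d)$ by definition.

(ii) Now the mean value theorem gives \eqref{slope} with $<$ in place of $>$. Interchange $p$ and $q$, keep $u=d_k$, and take $b=-2c_k\tau_k$. The lemma gives $\langle z_k,d_k\rangle\le2c_k$, and we take a cluster point as before.
\end{proof}

\section{Second-order optimality conditions}\label{main}

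We follow the notation of \cite{HJT2}. Let $\mathcal J$ be the family of $s$-element subsets of $\{1,\dots,m\}$. For $J\subset\{1,\dots,m\}$, let $J^c$ be its complement and let $S_J:=\{w\in\R^m:w_i=0\ \forall i\in J^c\}$. Then $\Omega=g^{-1}(\mathcal S)$, where $\mathcal S:=\bigcup_{J\in\mathcal J}S_J$.

The Lagrangian is $\mathcal L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$, and $\partial^2\mathcal L$ is taken with respect to $x$. For $\bar x\in\Omega$, the active index sets, the linearized cone and the set of Lagrange multipliers are
\begin{align*}
\mathcal J(\bar x)&:=\{J\in\mathcal J:g(\bar x)\in S_J\},\\
L(\bar x)&:=\{d\in\R^n:\nabla g(\bar x)d\in T_{\mathcal S}(g(\bar x))\},\\
\Lambda(\bar x)&:=\{\lambda\in\R^m:\nabla_x\mathcal L(\bar x,\lambda)=0\text{ and }\lambda\in S_{J^c}\text{ for some }J\in\mathcal J(\bar x)\}.
\end{align*}

\begin{definition}[see \cite{HJT2,MNS}]
Let $\bar x\in\Omega$.
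\begin{enumerate}
\item[(i)] Consider the inequality
\begin{equation}\label{min}
f(x)\ge f(\bar x)+\rho\|x-\bar x\|^2\qquad\text{for all }x\in\Omega\text{ near }\bar x.
\end{equation}
We call $\bar x$ a \emph{local optimal solution} if \eqref{min} holds with $\rho=0$, and an \emph{isolated local solution of order $2$} if it holds with some $\rho>0$.
\item[(ii)] The \emph{Abadie constraint qualification} (ACQ) at $\bar x$ is the equality $T_\Omega(\bar x)=L(\bar x)$.
\item[(iii)] The \emph{locally complementary slackness condition} at $\bar x$ asks for one set $\bar J\in\mathcal J(\bar x)$ such that $g(x)\in S_{\bar J}$ for all $x\in\Omega$ near $\bar x$.
\end{enumerate}
\end{definition}

\begin{definition}[see \cite{HJT2}]
The \emph{basic second-order condition} (BSOC) holds at $\bar x\in\Omega$ if every $d\in L(\bar x)$ admits $\lambda\in\Lambda(\bar x)$ and $z\in\partial^2\mathcal L(\bar x,\lambda)(d)$ with $\langle z,d\rangle\ge0$. The \emph{strong second-order condition} (SSOC) holds if, moreover, $\lambda\in\Lambda(\bar x)$ can be chosen independently of $d$. Their \emph{strict} versions, SBSOC and SSSOC, require $\langle z,d\rangle>0$ whenever $d\ne0$.
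\end{definition}

\begin{theorem}[{Necessary optimality conditions, \cite[Theorem 6]{HJT2}}]\label{nec}
Suppose that the ACQ holds at $\bar x\in\Omega$.
\begin{enumerate}
\item[\rm(i)] If $\bar x$ is a local optimal solution of \eqref{SP}, then it satisfies the BSOC. Under the locally complementary slackness condition, it satisfies the SSOC.
\item[\rm(ii)] If $\bar x$ is an isolated local solution of order $2$ of \eqref{SP}, then it satisfies the SBSOC. Under the locally complementary slackness condition, it satisfies the SSSOC.
\end{enumerate}
\end{theorem}

\begin{proof}
We have \eqref{min}, with $\rho=0$ in (i) and $\rho>0$ in (ii). In particular, $\langle\nabla f(\bar x),\cdot\rangle\ge0$ on $T_\Omega(\bar x)$.

We first fix a multiplier for each $J\in\mathcal J(\bar x)$. Since $g(\bar x)+S_J=S_J\subset\mathcal S$, the subspace $V_J:=\{d:\nabla g(\bar x)d\in S_J\}$ lies in $L(\bar x)=T_\Omega(\bar x)$. A linear form that is nonnegative on a subspace vanishes on it, so
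\begin{equation}\label{first}
\nabla f(\bar x)\in V_J^\perp=\operatorname{span}\{\nabla g_i(\bar x):i\in J^c\}.
\end{equation}
Hence we can choose $\lambda^J\in S_{J^c}$ with $\nabla_x\mathcal L(\bar x,\lambda^J)=0$. Then $\lambda^J\in\Lambda(\bar x)$, and $\mathcal L(x,\lambda^J)=f(x)$ whenever $g(x)\in S_J$.

For $d=0$, the vector $z=0$ works with any multiplier. Let $d\in L(\bar x)\setminus\{0\}$. The ACQ gives points $x_k=\bar x+t_kd_k\in\Omega$ with $t_k\downarrow0$ and $d_k\to d$. Along a subsequence, all $g(x_k)$ lie in a single $S_J$ with $J\in\mathcal J$, and $J\in\mathcal J(\bar x)$ because $S_J$ is closed. For large $k$, \eqref{min} yields
\[
\mathcal L(x_k,\lambda^J)-\mathcal L(\bar x,\lambda^J)=f(x_k)-f(\bar x)>\Big(\rho\|d_k\|^2-\frac1k\Big)t_k^2.
\]
By Proposition~\ref{growth}(i), some $z\in\partial^2\mathcal L(\bar x,\lambda^J)(d)$ satisfies
\[
\langle z,d\rangle\ge2\rho\|d\|^2.
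\]
This proves the BSOC and, when $\rho>0$, the SBSOC. Under the locally complementary slackness condition we may take $J=\bar J$ for every $d$. The single multiplier $\lambda^{\bar J}$ then gives the SSOC and, when $\rho>0$, the SSSOC.
\end{proof}

The remaining two results involve strong stationarity. A point $\bar x\in\Omega$ is \emph{$S$-stationary with multiplier $\bar\lambda$} if $\nabla_x\mathcal L(\bar x,\bar\lambda)=0$ and one of the following holds:
\begin{itemize}
\item $\|g(\bar x)\|_0=s$ and $\bar\lambda$ vanishes on the support of $g(\bar x)$;
\item $\|g(\bar x)\|_0<s$ and $\bar\lambda=0$.
\end{itemize}
In the first case, the support of $g(\bar x)$ is the only member of $\mathcal J(\bar x)$. In both cases, therefore, $\bar\lambda\in S_{J^c}$ for every $J\in\mathcal J(\bar x)$.

\begin{corollary}[{\cite[Theorem 7]{HJT2}}]
Suppose that $\bar x\in\Omega$ satisfies the ACQ and the intersection property
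\[
\|g(\bar x)\|_0<s\ \Longrightarrow\ \bigcap_{J\in\mathcal J(\bar x)}\operatorname{span}\{\nabla g_i(\bar x):i\in J^c\}=\{0\}.
\]
If $\bar x$ is a local optimal solution of \eqref{SP}, then it is $S$-stationary and satisfies the SSOC. If it is an isolated local solution of order $2$, then it also satisfies the SSSOC.
\end{corollary}

\begin{proof}
If $\|g(\bar x)\|_0=s$, the preceding proof involves only one multiplier $\lambda^J$. Otherwise, \eqref{first} forces $\nabla f(\bar x)=0$, and we choose $\lambda^J=0$ for all $J$. In both cases the multiplier does not depend on $d$ and makes $\bar x$ an $S$-stationary point.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{nec} uses only that $\mathcal S$ is a finite union of linear subspaces. For arbitrary subspaces $S_J$, replace $S_{J^c}$ by $S_J^\perp$ and the span in \eqref{first} by $\nabla g(\bar x)^TS_J^\perp$. The theorem thus holds for every constraint of the disjunctive subspace type considered in \cite{XY}.
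\end{remark}

We turn to sufficiency, which uses the other half of Proposition~\ref{growth}.

\begin{theorem}[{Sufficient optimality conditions, \cite[Theorem 8]{HJT2}}]
Let $\bar x$ be $S$-stationary with multiplier $\bar\lambda$. Suppose that $\langle z,d\rangle>0$ whenever $d\in T_\Omega(\bar x)\setminus\{0\}$, $\langle\nabla f(\bar x),d\rangle=0$ and $z\in\partial^2\mathcal L(\bar x,\bar\lambda)(d)$. Then $\bar x$ is an isolated local solution of order $2$ of \eqref{SP}.
\end{theorem}

\begin{proof}
If not, there are points $x_k=\bar x+t_kd_k\in\Omega$ with $t_k\downarrow0$, $\|d_k\|=1$ and $f(x_k)-f(\bar x)<t_k^2/k$. Along a subsequence, $d_k\to d\in T_\Omega(\bar x)\setminus\{0\}$, and all $g(x_k)$ lie in a single $S_J$ with $J\in\mathcal J(\bar x)$. Since $\bar\lambda\in S_{J^c}$, we have
\[
\mathcal L(x_k,\bar\lambda)-\mathcal L(\bar x,\bar\lambda)=f(x_k)-f(\bar x)<t_k^2/k.
\]
Dividing the equality by $t_k$ and letting $k\to\infty$ gives $\langle\nabla f(\bar x),d\rangle=\langle\nabla_x\mathcal L(\bar x,\bar\lambda),d\rangle=0$. By the inequality and Proposition~\ref{growth}(ii), some $z\in\partial^2\mathcal L(\bar x,\bar\lambda)(d)$ satisfies $\langle z,d\rangle\le0$. This contradicts the hypothesis.
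\end{proof}

\section{Conclusions}\label{concl}

The scalar optimality conditions of \cite{HJT2} follow from two elementary facts. On each branch of the feasible set, the objective agrees with a Lagrangian that is stationary at $\bar x$. A quadratic bound on that Lagrangian along a sequence then passes to its limiting second-order subdifferential by minimization over small balls.

We have not considered the multiobjective results of \cite{HJT2}. As for the question of merely $C^1$ data, raised in \cite{HJT1,HJT2}, the Lipschitz constant of the gradient enters our proof only in the bound on $z_k$. The Fr\'echet normals $(z_k,-d_k)$ in Proposition~\ref{growth} exist for $C^1$ functions as well, and the conclusions hold whenever $(z_k)$ has a bounded subsequence.

\end{document}
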